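# Limits of adaptation for confidence intervals in high-dimensional multi-task regression with a common noise level

Claude

*Autonomous unpublished manuscript*

**Public summary**

- With a well-conditioned Gaussian design and i.i.d. Gaussian errors, the other tasks can be used to bound the bias that imperfect screening leaves in the two-step projection estimator.
- Under explicit conditions on the dimensions, matching upper and lower bounds give the optimal interval length as a function of the number of tasks.
- The gain depends on the tasks sharing one noise level.

**Abstract:** The two-step projection intervals of Ma, Li and Xu rely on screening having left only negligible signals. We determine the cost of remaining valid when this fails. There are $n$ samples, $p\ge n$ Gaussian covariates whose unknown covariance has eigenvalues in a known range $[1/L,L]$, and $q$ tasks with i.i.d. $N(0,\sigma^2)$ errors, $\sigma$ unknown. An interval for one coefficient must cover whenever at most $s$ nuisance rows are nonzero, and should be short when only $t$ are. For one task, it is known that $t\ll s$ brings no gain. Fix $\nu<1/2$ and let $t\ge1$ satisfy $t\log p\le\sqrt n$. If $\sqrt n\le s\log p\le n$ and $s\le p^\nu$, we prove that the optimal length, in units of $\sigma$, has order
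$$\frac{s\log p}{n}\max\{q^{-1/2},(q\log p)^{-1/4}\}+\frac{\sqrt{s\log p}}{n^{3/4}}.$$
If coverage is required without any sparsity, $n\le p^\nu$ and $q<p/2$, the order is $n^{-1/4}+\min\{1,(p/(qn^2))^{1/4}\}$. Such intervals can therefore shrink exactly when $q\gg p/n^2$. We also treat blocks of a row and an $\ell_{2,1}$ budget for the weak signals.

**Keywords:** adaptive inference; confidence interval; lower bound; multi-task regression; two-step projection

## 1 Introduction

Studies that regress many responses on the same predictors often need error bars for individual coefficients. In high dimensions these are usually obtained by bias correction [1, 2]. Chevalier et al. [3] and Bellec and Romon [4] developed multi-task versions under sparsity conditions that make the remaining bias negligible.

Building on hybrid orthogonalization [5], Ma, Li and Xu [6] proposed the two-step projection estimator (TPE), which projects out a screened set of predictors exactly. Their theory requires that this set contain all important predictors and that the remaining rows have total norm $o(1/\sqrt{\log p})$. They point out that screening may miss important signals. Indeed, in the Gaussian model marginal screening sees the rows of $\Sigma B$, not those of the coefficient matrix $B$.

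For one response, protection against such a failure is expensive. Cai and Guo [7] considered $s\le c\min\{p^\nu,n/\log p\}$ with $\nu<1/2$. They showed that an interval valid for all $s$-sparse vectors has expected length at least of order $n^{-1/2}+s\log p/n$, even at much sparser vectors. Xie and Huang [8] recently extended this theory to general linear functionals. Armstrong, Kolesár and Kwon [9] proved related limits under norm constraints. The obstacle in Ref. [7] is that many weak signals are indistinguishable from a larger noise variance, as in sparse detection [10].

The model of Ref. [6] has a feature that bears on this obstacle: all tasks share one noise variance, which is estimated there by a median over tasks. A signal can then pass for noise only if it inflates every task equally and creates no correlation between tasks.

In this paper, we find how much signal can be hidden in this way and deduce the optimal length of confidence intervals. The impossibility result of Ref. [7] persists for bounded $q$, but it fails by a polynomial factor when $q$ grows polynomially and $s\log p$ exceeds $\sqrt n$ by a polynomial factor. To our knowledge, the dependence on $q$ is new in both the upper and the lower bound.

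Several ingredients are borrowed. Estimating the remaining error on a second sample goes back to work on adaptive confidence balls [11, 12], where the rate $n^{-1/4}$ also appears. Our quadratic statistics are relatives of those used to estimate signal strength [13] and to test sphericity [14]. The lower bound uses the confounding prior of Ref. [7] and the rank-one prior of Ref. [15]. The additional ingredient is a row-sparse prior that imitates spherical noise exactly.

Section 2 describes the procedure, and Section 3 states the results. Section 4 illustrates the rates, and Section 5 concludes. All proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ for the spectral norm. The $k$th row of $B$ is $b^k$. The columns and rows indexed by $J$ form $B_J$ and $B_{[J]}$, respectively. Throughout,
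$$\ell=\log p,\qquad \psi=\sqrt{\ell(q+\ell)},\qquad\text{so that}\qquad \ell\le\psi\le\sqrt{2q}\,\ell .$$
The numbers $L>1$, $\alpha\in(0,1/3)$ and $\nu\in(0,1/2)$ are fixed. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on them. We always assume that $p\ge n$ and that $n$ exceeds such a constant.

## 2 Inference procedure via two-step projection with a bias bound

### 2.1 Model setting

We observe
$$Y=XB+E,\qquad X\in\mathbb R^{n\times p},\quad B\in\mathbb R^{p\times q}.\tag{1}$$
The rows of $X$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$. The entries of $E$ are i.i.d. $N(0,\sigma^2)$ and independent of $X$. The parameters $B$, $\Sigma$ and $\sigma>0$ are unknown. No sparsity of $\Sigma^{-1}$ is assumed.

For $1\le m\le q$, let $K=\{1,\dots,m\}$. The target is $\vartheta=(b_{1,1},\dots,b_{1,m})$, so $m=1$ gives one coefficient and $m=q$ gives a whole row. Let $\mathcal P(s)$ be the set of parameters for which at most $s$ of $b^2,\dots,b^p$ are nonzero. In particular, $\mathcal P(p-1)$ places no restriction on $B$.

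For classes $\mathcal P_0\subset\mathcal P$, let $\Delta^*(\mathcal P_0,\mathcal P)$ be the infimum of all $\rho$ for which some confidence set $\mathcal C$ satisfies
$$\inf_{\mathcal P}\mathbb P(\vartheta\in\mathcal C)\ge1-\alpha,\qquad \inf_{\mathcal P_0}\mathbb P(\operatorname{diam}\mathcal C\le\sigma\rho)\ge1-\alpha .\tag{2}$$
This is the benchmark of Ref. [7], with a quantile of the length in place of its mean. Probabilities are over both $X$ and $E$.

### 2.2 Two-step projection estimator

Use the first $\lfloor n/2\rfloor$ observations to choose $\hat S\subset\{2,\dots,p\}$ with $|\hat S|\le n/4$. Let $I=\{2,\dots,p\}\setminus\hat S$, and let $D=B_{[I]}$ collect the omitted rows. The following steps use the remaining observations.

**Step 1.** Express all columns in an orthonormal basis of the orthogonal complement of $X_{\hat S}$. This gives
$$\tilde Y=\tilde x\,b^1+WD+\tilde E.\tag{3}$$
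Model (3) again has the form (1), with at least $n/4$ i.i.d. rows. Its design covariance is the inverse of a principal submatrix of $\Sigma^{-1}$, so its eigenvalues lie in $[1/L,L]$.

**Step 2.** Following the constrained form of the relaxed projection [1, 2], set
$$z=\arg\min\{\|z\|:\ z^\top\tilde x=1,\ \|W^\top z\|_\infty\le A_0\sqrt{\ell/n}\},\qquad \hat\vartheta=z^\top\tilde Y_K.\tag{4}$$
Here $A_0$ is a constant, and $z=0$ if the program is infeasible.

### 2.3 Bounding the omitted signal

Project $\tilde x$ out of (3) in the same way. This leaves i.i.d. pairs $(w,y)$ with $y=D^\top w+e$, where $w\sim N(0,\Omega)$ and the eigenvalues of $\Omega$ lie in $[1/L,L]$. Define
$$G=\Omega D,\qquad M=D^\top\Omega D,\qquad \Gamma=\operatorname{Cov}(y)=\sigma^2I_q+M,$$
$$\mu=\operatorname{tr}M/q,\qquad v=\operatorname{tr}\Gamma/q=\sigma^2+\mu,\qquad f=\|\Gamma-vI_q\|/\sqrt q .$$
For $q\times q$ matrices, the subscript $K$ denotes the leading $m\times m$ block. The bias of $\hat\vartheta$ is controlled by
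$$\|M_K\|_{\rm op}=(\|\Gamma_K\|_{\rm op}-v)+\mu.\tag{5}$$
The term in parentheses can be estimated directly. It remains to bound $\mu$, the omitted signal per task.

Split the pairs into two groups of equal size $n'\asymp n$, discarding one pair if necessary. Let $\hat\Gamma,\hat\Gamma'$ be the group averages of $yy^\top$, and let $\hat g_k,\hat g_k'$ be those of $w_ky$. With $\circ$ denoting the traceless part, put
$$\hat v=\frac{\operatorname{tr}\hat\Gamma}{q},\qquad \hat f=\sqrt{\frac{\langle\hat\Gamma^\circ,\hat\Gamma'^\circ\rangle_+}{q}}+\frac{\hat v}{\sqrt n},\qquad V_J=\sum_{k\in J}\langle\hat g_k,\hat g_k'\rangle ,$$
where $V_\emptyset=0$. With high probability on $\mathcal P(s)$, each of the following bounds $\mu$ up to a constant:
$$u_1=\hat v,\qquad u_2=\frac1q\max_{J\subset I,\,|J|\le s}V_J+(\hat v+\hat f)\frac{s\psi}{nq},$$
$$u_3=\frac{(V_I)_+}{q}+(\hat v+\hat f)\frac{\sqrt{p/q}}{n},\qquad u_4=\begin{cases}\hat f,&s\le q/2,\\ \infty,&s>q/2.\end{cases}$$

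**Algorithm 1** (TPE with a bias bound)

*Require:* the data, $\hat S$, $s$, and constants $A_0,A$ depending only on $L,\alpha$.

1. Compute $\hat\vartheta$ from (3) and (4).
2. Set $\hat\mu=\min\{u_1,u_2,u_3,u_4\}$ and $\hat\kappa=(\|\hat\Gamma_K\|_{\rm op}-\hat v)_++\hat v/\sqrt n+\hat\mu$.
3. With $a_s=\min\{1,s\ell/n\}$, set $\hat\rho=A(\operatorname{tr}\hat\Gamma_K/n+a_s\hat\kappa)^{1/2}$.

*Ensure:* the closed ball $\mathcal C$ with center $\hat\vartheta$ and radius $\hat\rho$.

## 3 Theoretical properties

Let $\varepsilon=\sqrt{m/n}$, and define
$$\delta_s=\begin{cases}0,&s\le q/2,\\[2pt] \min\Big\{1,\ \dfrac{s\psi}{nq},\ \dfrac{\sqrt{p/q}}{n}\Big\},&s>q/2,\end{cases}\qquad
\Delta(t,s)=\varepsilon+\sqrt{a_s\,(a_t+\varepsilon+\delta_s)}.\tag{6}$$

**Condition 1.** $1\le t\le s\le p-1$ and $t\ell\le c_0n$, where $c_0>0$ is a sufficiently small constant.

**Condition 2.** Either $s\le p^\nu$, or both $s\ge\sqrt p$ and $n\le p^\nu$.

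**Condition 3.** Either $s\ell\le n$, or $s\notin(q/2,2q)$.

Condition 1 bounds only the smaller sparsity $t$ in terms of $n$, so $s$ may be far larger than $n$. Conditions 2 and 3 are needed only for the lower bound. Both hold in the regime of Ref. [7], for every $q$.

**Definition 1** (accurate set). The set $\hat S$ is $t$-accurate if, for a given constant $C$,
$$\|D\|^2\le C\sigma^2t\psi/n,\qquad \|D_K\|_{\rm op}^2\le C\sigma^2(a_t+m/n).$$

An accurate set may omit nonzero rows, and no minimum signal strength is needed to find one.

**Proposition 1.** There is a screening rule, depending on neither $t$ nor $\sigma$, with the following property. For every $t\ge1$ with $t\ell\le c_0n$ and every parameter in $\mathcal P(t)$, it returns a $t$-accurate set with probability at least $1-\alpha/2$.

This rule uses exhaustive search. Given $\hat S$, Algorithm 1 needs only a quadratic program, sorting and matrix operations.

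**Theorem 1.** Assume Condition 1. The constants $A_0,A$ can be chosen so that the following hold.

*Part a:* For any screening rule as in Section 2.2, $\inf_{\mathcal P(s)}\mathbb P(\vartheta\in\mathcal C)\ge1-\alpha$.

*Part b:* With the rule of Proposition 1, $\inf_{\mathcal P(t)}\mathbb P\{\hat\rho\le C\sigma\Delta(t,s)\}\ge1-\alpha$.

Thus a screening failure can lengthen the interval but cannot invalidate it. The next theorem shows that no procedure improves the order of the length.

**Theorem 2.** Under Conditions 1–3, for all $1\le m\le q$,
$$\Delta^*(\mathcal P(t),\mathcal P(s))\asymp\Delta(t,s).$$

In (6), the factor $a_s$ measures the undetectable dependence of the first covariate on the others. It multiplies three kinds of omitted signal:

- $a_t$ is the signal that screening may miss even in the smaller class.
- $\varepsilon$ is the excess variance that goes unnoticed in the target tasks.
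- $\delta_s$ is the signal that can imitate noise in all tasks at once. It vanishes for $s\le q/2$, because a matrix of low rank cannot resemble a multiple of $I_q$.

**Corollary 1.** Let $1\le t\le s$ and $t\ell\le\sqrt n$, and write $\Delta^*=\Delta^*(\mathcal P(t),\mathcal P(s))$.

(a) If $m=1$, $\sqrt n\le s\ell\le n$ and $s\le p^\nu$, then
$$\Delta^*\asymp\frac{s\ell}{n}\max\{q^{-1/2},(q\ell)^{-1/4}\}+\frac{\sqrt{s\ell}}{n^{3/4}}.$$

(b) If $m=1$, $s=p-1$, $n\le p^\nu$ and $q<p/2$, then
$$\Delta^*\asymp n^{-1/4}+\min\{1,(p/(qn^2))^{1/4}\}.$$

(c) If $m=1$ and $n^2\le s\le p^\nu$, then $\Delta^*\asymp1$ for $q\le s/2$, whereas $\Delta^*\asymp n^{-1/4}$ for $q\ge2s$.

(d) If $m=q$, $s=p-1$, $n\le p^\nu$ and $q<p/2$, then $\Delta^*$ has the parametric order $\sqrt{q/n}$ if and only if $q\gtrsim n$.

For bounded $q$, part (a) gives the rate of Ref. [7]. Part (c) shows that a fourfold increase in the number of tasks can shorten the interval by a power of $n$.

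**Remark 1.** The common noise level is essential. Suppose that coverage is also required when the error variance of the first task is multiplied by an unknown factor in $[1-a_s/2,1]$. Under Conditions 1 and 2, the optimal diameter is then $\gtrsim a_s$ for every $q$.

We now turn to the weak-signal condition of Ref. [6]. Fix a known set $S\subset\{2,\dots,p\}$ with $|S|\le n/4$, whose rows are unrestricted. Let $\mathcal W(R)$ be the class in which
$$\sum_{k\notin S\cup\{1\}}\|b^k\|\le\sigma R.$$
Let $\mathcal W_0(R)$ be the subclass in which also $\sum_{k\notin S\cup\{1\}}\|b^k\|^2\le\sigma^2/\sqrt n$. The latter inequality holds, for example, if the weak rows have total norm at most $\sigma/\sqrt\ell$ and each has norm at most $\sigma\sqrt{\ell/n}$. These are the orders used in Ref. [5].

**Theorem 3.** Let $m=1$, $n\le p^\nu$, $\ell\le\sqrt n$ and $0<R\le\sqrt{n/\ell}$. Put $\bar\delta=R\sqrt{\psi/n}/q$. Then, for every $q$,
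$$\Delta^*(\mathcal W_0(R),\mathcal W(R))\asymp n^{-1/2}+\min\big\{R\sqrt{\ell/n},\ n^{-1/4}+\bar\delta^{1/2}\big\}.$$

In this setting, root-$n$ length is possible exactly when $R\lesssim1/\sqrt{\log p}$, however many tasks there are. Beyond that budget, additional tasks reduce the cost from $R\sqrt{\ell/n}$, the single-response rate of Ref. [9], down to $\min\{R\sqrt{\ell/n},n^{-1/4}\}$ and no further.

## 4 Illustration of the rates

Table 1 evaluates Theorems 2 and 3 for one coefficient with $p=n^3$. The smaller class is $\mathcal P(1)$ in the first and last rows, and $\mathcal W_0(R)$ in the middle row.

**Table 1.** Order of the optimal length, ignoring logarithmic factors.

| Coverage required over | $q=1$ | $q=n^{0.4}$ | $q=n^{0.8}$ | $q=n^{1.5}$ | $q=n^2$ |
|---|---|---|---|---|---|
| $\mathcal P(n^{0.9})$ | $n^{-0.1}$ | $n^{-0.2}$ | $n^{-0.3}$ | $n^{-0.3}$ | $n^{-0.3}$ |
| $\mathcal W(n^{0.4})$ | $n^{-0.1}$ | $n^{-0.2}$ | $n^{-0.25}$ | $n^{-0.25}$ | $n^{-0.25}$ |
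| all $B$ | $1$ | $1$ | $1$ | $n^{-0.125}$ | $n^{-0.25}$ |

The first two classes are equally costly for one task, but their costs differ polynomially when there are many tasks.

## 5 Conclusions

A shared noise level makes the assumptions behind two-step projection partly verifiable from the data. Theorems 2 and 3 give the order of the resulting gain and show that it cannot be increased.

The results concern Gaussian models and coverage averaged over the design. The constants depend on a known $L$ and have not been tuned for practice. Outside Conditions 2 and 3 the upper bound remains valid, but we do not claim that it is sharp. We also leave open whether screening in polynomial time can attain (6) throughout its range.

## Appendix

We use standard tail bounds for Gaussian linear and quadratic forms. We also use the Chevet–Gordon inequality with Gaussian concentration [16, Propositions 10.1 and 10.3]. If $Z$ is a standard Gaussian matrix with $N$ rows and $F$ is fixed, then
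$$\mathbb P\{\|ZF\|_{\rm op}>(\sqrt N+x)\|F\|_{\rm op}+\|F\|\}\le e^{-x^2/2}.\tag{A1}$$

### A.1 Proof of Proposition 1

Project the first covariate out of the screening sample. In this proof, write the resulting model as $Y=XB+E$, with rows of $B$ indexed by $2,\dots,p$.

For each $k\in\{1,2,4,\dots\}$ with $k\le2c_0n/\ell$, make two selections.

- Let $S_k$ minimize $\|P_J^\perp Y\|$ over $|J|=k$, where $P_J$ is the projection onto the columns of $X_J$.
- Let $\tilde B_k$ minimize $\max_{|J|=2k}\|X_J^\top(Y_K-XF)\|_{\rm op}$ over matrices $F$ with at most $k$ nonzero rows.

Let $\hat S$ be the union of all the sets $S_k$ and all the row supports of the $\tilde B_k$. Then $|\hat S|\le8c_0n/\ell\le n/4$.

Take the $k$ with $t\le k<2t$. All bounds below hold with probability tending to one. For small $c_0$, the singular value bounds for Gaussian matrices and a union bound show that the eigenvalues of $X_J^\top X_J/n$ lie in $[c,C]$ for all $|J|\le2k$.

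Choose $J_*\supset\operatorname{supp}B$ with $|J_*|=k$. For $|J|=k$,
$$\|P_J^\perp Y\|^2-\|P_{J_*}^\perp Y\|^2=\|P_J^\perp XB\|^2+2\langle P_J^\perp XB,E\rangle+\|P_{J_*}E\|^2-\|P_JE\|^2 .$$
Given $X$, each of the last two squared norms has law $\sigma^2\chi^2_{kq}$. By a union bound over at most $p^k$ sets, their difference is $O(\sigma^2k\psi)$, and the inner product is $O(\sigma\sqrt{k\ell}\,\|P_J^\perp XB\|)$.

The left side is nonpositive at $J=S_k$, so $\|P_{S_k}^\perp XB\|^2\lesssim\sigma^2k\psi$. Now $P_{S_k}^\perp XB=X(B-F)$ for some $F$ supported on $S_k$. The eigenvalue bound gives $\|B_{[S_k^c]}\|^2\lesssim\sigma^2k\psi/n$.

Next, (A1) and a union bound give
$$\max_{|J|=2k}\|X_J^\top E_K\|_{\rm op}\lesssim\sigma\sqrt{n(k\ell+m)}.$$
Compare $\tilde B_k$ with the feasible point $B_K$, and take $J$ containing both supports. This yields $\|\tilde B_k-B_K\|_{\rm op}^2\lesssim\sigma^2(k\ell+m)/n$.

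Finally, $D$ is a submatrix of $B_{[S_k^c]}$, and $D_K$ is a submatrix of $B_K-\tilde B_k$. ∎

### A.2 Proof of Theorem 1

Condition on the screening sample, so that $I$ and $D$ are fixed. Note that $L^{-1}D^\top D\preceq M\preceq LD^\top D$, $\|G\|^2\le Lq\mu$ and $\|\Gamma\|^2=q(v^2+f^2)$. Let $g_k=\mathbb E(w_ky)$, the transpose of row $k$ of $G$.

**Lemma A.1.** Let $\ell\le c_0n$, let $D$ be arbitrary, and fix $J_0\subset I$. With probability at least $1-\alpha/2$, program (4) is feasible and
$$\|\hat\vartheta-\vartheta\|^2\lesssim\operatorname{tr}\Gamma_K/n+\min\{\|M_K\|_{\rm op},\|z^\top WD_K\|^2\},\tag{A2}$$
$$|\hat v/v-1|\lesssim n^{-1/2},\qquad \operatorname{tr}\hat\Gamma_K\asymp\operatorname{tr}\Gamma_K,\qquad \hat f\asymp f+v/\sqrt n,\tag{A3}$$
$$(1-Cn^{-1/2})\|\Gamma_K\|_{\rm op}\le\|\hat\Gamma_K\|_{\rm op}\le\big(\|\Gamma_K\|_{\rm op}^{1/2}+C\sqrt{\operatorname{tr}\Gamma_K/n}\big)^2,\tag{A4}$$
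$$\big|V_J-\|G_{[J]}\|^2\big|\le\tfrac12\|G_{[J]}\|^2+C(v+f)\sqrt{|J|q}/n\quad\text{for }J\in\{J_0,I\},\tag{A5}$$
$$V_{\{k\}}\lesssim\|g_k\|^2+(\sqrt\ell\,\|\Gamma\|+\ell\|\Gamma\|_{\rm op})/n\quad\text{for all }k\in I.\tag{A6}$$

*Proof.* There are a bounded number of assertions. Each failure probability can be made an arbitrarily small multiple of $\alpha$ by enlarging the constants.

For (A2), let $\eta=\tilde x-\mathbb E(\tilde x\mid W)$. It is independent of $W$ and has i.i.d. Gaussian entries with variance in $[1/L,L]$. With probability tending to one,
$$\|\eta\|^2\asymp n,\qquad \eta^\top\tilde x\ge\|\eta\|^2/2,\qquad \|W^\top\eta\|_\infty\le2\sqrt{L\ell}\,\|\eta\|.$$
Hence $\eta/(\eta^\top\tilde x)$ is feasible for a suitable $A_0$, and $\|z\|\lesssim n^{-1/2}$. We have
$$\hat\vartheta-\vartheta=z^\top\tilde E_K+z^\top WD_K .$$
Since $z$ is independent of $\tilde E$, Markov's inequality gives $\|z^\top\tilde E_K\|^2\lesssim\sigma^2m/n$. By (A1),
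$$\|z\|^2\|WD_K\|_{\rm op}^2\lesssim\|M_K\|_{\rm op}+\operatorname{tr}M_K/n.$$
This proves (A2).

The first two assertions of (A3) follow from Chebyshev's inequality. So does the left side of (A4), applied along a leading eigenvector of $\Gamma_K$. The right side of (A4) follows from (A1).

Now let $\xi$ be a random vector with mean $g$ and covariance $\Xi$, and let $\bar\xi,\bar\xi'$ be independent averages of $n'$ copies. Then $\langle\bar\xi,\bar\xi'\rangle$ has mean $\|g\|^2$ and variance $2g^\top\Xi g/n'+\|\Xi\|^2/n'^2$. Chebyshev's inequality gives
$$\big|\langle\bar\xi,\bar\xi'\rangle-\|g\|^2\big|\le\tfrac12\|g\|^2+C\|\Xi\|/n .$$
If $\xi=\xi_1\otimes\xi_2$ with $(\xi_1,\xi_2)$ centered and jointly Gaussian, Isserlis' formula gives $\Xi\preceq2\operatorname{Cov}(\xi_1)\otimes\operatorname{Cov}(\xi_2)$. Taking $\xi=w_J\otimes y$ proves (A5).

An orthogonal projection of $\xi$ does not increase $\|\Xi\|$. Taking $\xi=(yy^\top)^\circ$ therefore gives
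$$|\langle\hat\Gamma^\circ,\hat\Gamma'^\circ\rangle/q-f^2|\le f^2/2+C(v^2+f^2)/n,$$
which proves the last assertion of (A3).

For (A6), condition on the values of $w_k$ in both groups and regress $y$ on $w_k$. This gives
$$\hat g_k=\lambda_1g_k+\lambda_2\zeta,\qquad \hat g_k'=\lambda_1'g_k+\lambda_2'\zeta',$$
where $\zeta,\zeta'$ are independent centered Gaussian vectors with covariance $\Gamma-g_kg_k^\top/\Omega_{kk}\preceq\Gamma$. Outside an event of probability $O(p^{-2})$, the following hold:

- $0\le\lambda_1,\lambda_1'\lesssim1$ and $0\le\lambda_2,\lambda_2'\lesssim n^{-1/2}$;
- $|\langle g_k,\zeta\rangle|+|\langle g_k,\zeta'\rangle|\lesssim\|g_k\|\sqrt{\ell\|\Gamma\|_{\rm op}}$;
- $|\langle\zeta,\zeta'\rangle|\lesssim\sqrt\ell\,\|\Gamma\|+\ell\|\Gamma\|_{\rm op}$.

Expand $\langle\hat g_k,\hat g_k'\rangle$ and take a union bound over $k$. ∎

**Part a.** Take $J_0=\operatorname{supp}D$, so that $|J_0|\le s$. Then
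$$q\mu=\langle D,G\rangle\le\|D\|\,\|G_{[J_0]}\|\le\sqrt{Lq\mu}\,\|G_{[J_0]}\|.$$
Thus $q\mu\le L\|G_{[J_0]}\|^2\le L\|G\|^2$. Since $\sqrt{sq}\le s\psi$, (A3) and (A5) give $\mu\lesssim u_2$ and $\mu\lesssim u_3$. Also $\mu\le v\lesssim u_1$.

If $s\le q/2$, at least half the eigenvalues of $\Gamma-vI_q=M-\mu I_q$ equal $-\mu$. Hence $\mu\le\sqrt2f\lesssim u_4$. In all cases, $\mu\lesssim\hat\mu$.

By (A3) and (A4),
$$\|\hat\Gamma_K\|_{\rm op}-\hat v\ge\tfrac12\|M_K\|_{\rm op}-\mu-Cv/\sqrt n.\tag{A7}$$
Therefore $\|M_K\|_{\rm op}\lesssim\hat\kappa$. Since $D$ has at most $s$ nonzero rows,
$$\|z^\top WD_K\|^2\le s\|W^\top z\|_\infty^2\|D_K\|_{\rm op}^2\lesssim(s\ell/n)\|M_K\|_{\rm op}.$$
Now (A2) and (A3) give $\|\hat\vartheta-\vartheta\|^2\lesssim\operatorname{tr}\hat\Gamma_K/n+a_s\hat\kappa$. A large enough $A$ yields coverage.

**Part b.** Work on the events of Proposition 1 and Lemma A.1. Accuracy gives $\operatorname{tr}M\lesssim\sigma^2t\psi/n\lesssim\sigma^2\sqrt q\,a_t$. Since $f\le\|M\|/\sqrt q\le\operatorname{tr}M/\sqrt q$, we obtain
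$$\mu+f\lesssim\sigma^2a_t,\qquad v\asymp\sigma^2,\qquad \sqrt\ell\,\|\Gamma\|\lesssim\sigma^2\psi,\qquad \ell\|\Gamma\|_{\rm op}\lesssim\sigma^2(\ell+a_t\psi)\lesssim\sigma^2\psi .$$
By (A3), (A5) and (A6),
$$u_1\lesssim\sigma^2,\qquad u_2\lesssim\sigma^2\Big(a_t+\frac{s\psi}{nq}\Big),\qquad u_3\lesssim\sigma^2\Big(a_t+\frac{\sqrt{p/q}}n\Big),\qquad \hat f\lesssim\sigma^2(a_t+n^{-1/2}).$$
Hence $\hat\mu\lesssim\sigma^2(a_t+n^{-1/2}+\delta_s)$.

The matrix $M_K$ has rank at most $\min(m,t)$ and spectral norm $O(\sigma^2(a_t+\varepsilon^2))$. As $t\le n$, this gives $\operatorname{tr}\Gamma_K\lesssim\sigma^2m$. By (A3) and (A4),
$$\|\hat\Gamma_K\|_{\rm op}-\hat v\lesssim\sigma^2(a_t+\varepsilon+\varepsilon^2).$$
Since $a_s\le1$, it follows that $\hat\rho^2\lesssim\sigma^2\{\varepsilon^2+a_s(a_t+\varepsilon+\delta_s)\}$. ∎

### A.3 Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, call two laws of the full sample *close* if their total variation distance is at most $\beta=(1-3\alpha)/3$.

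**Reduction to testing.** Consider a prior on $\mathcal P_0$ with $\vartheta=0$ and $\sigma=1$, and a prior on $\mathcal P$ with $\|\vartheta\|\ge\rho_0$. If their mixture laws are within $2\beta$, then
$$\Delta^*(\mathcal P_0,\mathcal P)\ge\rho_0.\tag{A8}$$
Indeed, suppose that (2) holds with $\rho<\rho_0$. The event $\{0\in\mathcal C,\ \operatorname{diam}\mathcal C\le\rho\}$ then has probability at least $1-2\alpha$ under the first mixture and at most $\alpha$ under the second, a contradiction.

**Second moments.** Consider centered Gaussian laws with covariances $\mathrm{Id}+F$ and $\mathrm{Id}+F'$, where $\|F\|_{\rm op},\|F'\|_{\rm op}<1$. By Gaussian integration, their $n$-sample likelihood ratios to the standard normal law have inner product $\det(\mathrm{Id}-FF')^{-n/2}$.

In particular, suppose that two standard normal vectors are jointly Gaussian with a random cross-covariance $H$, where $\|H\|_{\rm op}<1$. The $\chi^2$ divergence of the mixture from the independent law satisfies
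$$1+\chi^2=\mathbb E\det(\mathrm{Id}-H^\top H')^{-n},\tag{A9}$$
where $H'$ is an independent copy of $H$. The total variation distance is at most $\sqrt{\chi^2}/2$.

**Random supports.** Reserve two disjoint groups of $p'\ge p/4$ nuisance covariates. To place $N\le p'$ rows in a group, form $N$ disjoint cells of size $\lfloor p'/N\rfloor$, and put row $i$ at an independent uniform position in cell $i$.

The number $j$ of coincidences between two independent placements is binomial with $N$ trials and success probability at most $2N/p'$. Put $\Lambda_N=\log(1+p'/N^2)$. For $0<\omega\le1$, the inequality $(1+x)^\omega\le1+\omega x$ gives
$$\mathbb Ee^{\omega\Lambda_Nj}\le\exp\{(2N^2/p')(e^{\omega\Lambda_N}-1)\}\le e^{2\omega}.\tag{A10}$$
If $N\le p^\nu$, then $\Lambda_N\asymp\ell$.

The first lemma is a form of the construction in Ref. [7]. Let $w\sim N(0,I_{p'})$ be the first group of covariates. Let $u$ have $k$ randomly placed entries equal to $k^{-1/2}$, and zeros elsewhere. For a unit vector $h$ in the space of tasks and independent standard normal $\eta$ and $e$, set
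$$x_1=\sqrt a\,u^\top w+\sqrt{1-a}\,\eta,\qquad y=\tau\,\frac{u^\top w-\sqrt a\,x_1}{\sqrt{1-a}}\,h+\sigma e.\tag{A11}$$
The coefficient row of $x_1$ is $-\tau\sqrt{a/(1-a)}\,h^\top$. There are $k$ other nonzero rows, each of norm $\tau/\sqrt{k(1-a)}$. The design covariance has eigenvalues $1$ and $1\pm\sqrt a$. Unused covariates are independent standard normal.

Let $\mathbb Q_h$ be the law under which all covariates are independent standard normal and independent of $y\sim N(0,\sigma^2\mathrm{Id}+\tau^2hh^\top)$.

**Lemma A.2.** There is $c_1\in(0,1/4)$ with the following property. Suppose that $1\le k\le\min\{p^\nu,n/\ell\}$, $0\le a,\tau^2\le c_1k\ell/n$ and $\sigma^2+\tau^2\ge1$. Then the design eigenvalues in (A11) lie in $[1/L,L]$, and the mixture over $u$ is close to $\mathbb Q_h$.

*Proof.* The eigenvalue assertion holds if $\sqrt{c_1}\le1-1/L$. In (A11), $x_1$ and $y$ are independent, with the same marginals as under $\mathbb Q_h$. After standardizing $y$, the cross-covariance of $w$ and $(x_1,y)$ is $u\gamma^\top$, where $\gamma$ does not depend on $u$ and
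$$\|\gamma\|^2=a+\frac{(1-a)\tau^2}{\sigma^2+\tau^2}\le\frac{2c_1k\ell}{n}\le\frac12 .$$
By (A9),
$$1+\chi^2=\mathbb E(1-\|\gamma\|^2j/k)^{-n}\le\mathbb Ee^{4c_1\ell j}.$$
Apply (A10) with $c_1$ small. ∎

The next two lemmas construct a signal that imitates spherical noise. They hold even when the number of tasks far exceeds $n$.

**Lemma A.3.** Let $O$ be Haar distributed on the $d\times d$ orthogonal group, and let $\|Q\|_{\rm op}\le1/2$. Then
$$\mathbb E\det(I_d-QO)^{-n}\le\exp(Cn^2\|Q\|^2/d).$$

*Proof.* Write $\phi(O)=-\log\det(I_d-QO)$. The power series gives $\phi(O)\le\operatorname{tr}(QO)+\|Q\|^2$. For $d\le2$, average over $\pm O$ and use $\cosh x\le e^{x^2/2}$ and $\operatorname{tr}(QO)^2\le2\|Q\|^2$.

For $d\ge3$, condition on $\det O$ and absorb a reflection into $Q$ if necessary. We may then take $O$ uniform on $SO(d)$. On the convex set of contractions, $\phi$ is $2\|Q\|$-Lipschitz in the Frobenius norm.

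A 1-Lipschitz function on $SO(d)$ exceeds its mean by $x$ with probability at most $e^{-c(d-2)x^2}$, where $c$ is universal [17, Theorem 5.17]. Applying this to $\pm\phi$ gives
$$\mathbb Ee^{x(\phi-\mathbb E\phi)}\le e^{Cx^2\|Q\|^2/d}\qquad(x\in\mathbb R).\tag{A12}$$

Every minor of $O$ of order $1,\dots,d-1$ has mean zero. To see this, change the signs of one row inside the minor and one row outside it. By the Cauchy–Binet formula,
$$\mathbb Ee^{-\phi}=\mathbb E\det(I_d-QO)=1+(-1)^d\det Q\ge1-\|Q\|^2/d.$$
Here we used $|\det Q|\le(\|Q\|^2/d)^{d/2}$ and $\|Q\|^2/d\le1/4$. Taking $x=-1$ in (A12) now gives $\mathbb E\phi\le C\|Q\|^2/d$. Taking $x=n$ completes the proof. ∎

**Lemma A.4.** There is $c_2\in(0,1/4)$ with the following property. Let $r,d\ge1$ be integers with $N=rd\le p'$, and suppose that
$$0<\tau^2\le c_2\min\{1,\ r(\Lambda_N+\sqrt{d\Lambda_N})/n\}.$$
Then there is a prior on matrices $H\in\mathbb R^{p'\times d}$ with $N$ nonzero rows, each of norm $\tau/\sqrt r$, such that the mixture law of
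$$w\sim N(0,I_{p'}),\qquad y=H^\top w+\sqrt{1-\tau^2}\,e$$
is close to the law under which $(w,y)$ is standard normal.

*Proof.* Take independent $d\times d$ Haar orthogonal matrices $O_1,\dots,O_r$. Multiply their $N$ rows by $\tau/\sqrt r$ and place them at random. Then $H^\top H=\tau^2I_d$, so $y$ is exactly standard normal and (A9) applies. For an independent copy $H'$,
$$H^\top H'=Q_r,\qquad Q_i=\frac{\tau^2}{r}\sum_{l\le i}O_l^\top\Pi_lO_l'.$$
Here $\Pi_l$ is the diagonal projection onto the coinciding rows of block $l$. Thus $\sum_l\operatorname{rank}\Pi_l=j$ and $\|Q_i\|_{\rm op}\le\tau^2\le1/4$.

We bound the determinant in two ways. First, the nuclear norm of $Q_r$ is at most $\tau^2j/r$, so the power series gives
$$\det(I_d-Q_r)^{-n}\le e^{2n\tau^2j/r}.$$

Second,
$$\det(I_d-Q_i)=\det(I_d-Q_{i-1})\det(I_d-F_iO_i'),\qquad F_i=\frac{\tau^2}{r}(I_d-Q_{i-1})^{-1}O_i^\top\Pi_i .$$
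The matrix $F_i$ does not involve $O_i',\dots,O_r'$. It satisfies $\|F_i\|_{\rm op}\le1/2$ and $\|F_i\|^2\le2(\tau^2/r)^2\operatorname{rank}\Pi_i$. Integrate out $O_r',\dots,O_1'$ in this order, using Lemma A.3 at each step. Given the placements, the expectation of $\det(I_d-Q_r)^{-n}$ is at most $\exp\{C(n\tau^2/r)^2j/d\}$.

Use the first bound if $d\le\Lambda_N$, and the second otherwise. In either case, $1+\chi^2\le\mathbb Ee^{Cc_2\Lambda_Nj}$. Apply (A10) with $c_2$ small. ∎

We now prove the theorem. Take
$$p'=\lfloor(p-1)/2\rfloor,\qquad k=\min\{\lceil s/2\rceil,\lfloor n/\ell\rfloor\},\qquad a=c_1k\ell/n\asymp a_s .$$
Condition 2 gives $k\le p^\nu$. Let $\mathbb P_0$ be the law with $B=0$, $\Sigma=I_p$ and $\sigma=1$.

**Part 1: $\Delta^*\gtrsim\varepsilon$.** Take $\Sigma=I_p$, $\sigma=1$ and $\vartheta\sim N(0,I_m/n)$, with all other coefficients zero. The posterior of $\vartheta$ is Gaussian with covariance $I_m/(n+\|X_{\{1\}}\|^2)$.

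When $\|X_{\{1\}}\|^2\le2n$, Anderson's inequality bounds the posterior mass of any set of diameter at most $\rho$ by $\mathbb P(\chi_m^2\le3n\rho^2)$. By (2), this probability must be at least $1-2\alpha-o(1)$. Since $\mathbb P(\chi_m^2\le xm)\le\sqrt{ex}$, we get $\rho^2\gtrsim m/n$.

**Part 2: $(\Delta^*)^2\gtrsim a_s\min(a_s,\varepsilon)$.** Use (A11) with $\sigma=1$ and $\tau^2=\min(a,c\varepsilon)$. Let $h$ have independent uniform entries $\pm m^{-1/2}$ on $K$, and zeros elsewhere. By Lemma A.2, the resulting mixture is close to $\mathbb E_h\mathbb Q_h$. Moreover,
$$1+\chi^2(\mathbb E_h\mathbb Q_h,\mathbb P_0)=\mathbb E(1-\tau^4\langle h,h'\rangle^2)^{-n/2}\le\mathbb Ee^{n\tau^4\langle h,h'\rangle^2}\le(1-2n\tau^4/m)^{-1/2}.$$
For small $c$, the law $\mathbb E_h\mathbb Q_h$ is therefore close to $\mathbb P_0$. Since $\|\vartheta\|^2\ge a\tau^2$, (A8) proves the claim.

**Part 3: $(\Delta^*)^2\gtrsim a_sa_t$.** Let $k'=\min(t,k)\ge t/2$, $\tau^2=c_1k'\ell/n$ and $\sigma=1$, and let $h$ be the first coordinate vector. Use (A11) twice.

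With $(k,a)$ replaced by $(k',0)$, it gives a prior on $\mathcal P(t)$ with $\vartheta=0$. With $(k,a)$ itself, it gives a prior on $\mathcal P(s)$ with $\|\vartheta\|^2\ge a\tau^2$. Both mixtures are close to the same law $\mathbb Q_h$, so (A8) applies.

**Part 4: $(\Delta^*)^2\gtrsim a_s\delta_s$ when $s\ge2q$.** Let $\tau^2=c\delta_s$ and $\sigma^2=1-\tau^2$. Since $\delta_s\le\sqrt2a_s$, we have $\tau^2\le a$ for small $c$.

Generate $x_1$, the first group of covariates and the first task from (A11) with the scalar $h=1$. As $\sigma^2+\tau^2=1$, their mixture law is close to the standard normal law.

If $q\ge2$, independently generate the second group and the other $d=q-1$ tasks from Lemma A.4, with $r=\lfloor s/(2d)\rfloor\ge1$. Then $s/4\le N\le\lfloor s/2\rfloor\le p'$. We check the hypothesis of that lemma in the two cases of Condition 2.

- If $s\le p^\nu$, then $\Lambda_N\asymp\ell$, and $r(\Lambda_N+\sqrt{d\Lambda_N})\asymp s\psi/q$.
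- If $s\ge\sqrt p$, then $\Lambda_N\asymp p/N^2$, and $r\sqrt{d\Lambda_N}\asymp\sqrt{p/q}$.

So the hypothesis holds for small $c$. All tasks have the same error variance $1-\tau^2$, and at most $k+N\le s$ nuisance rows are nonzero. The prior is thus supported on $\mathcal P(s)$. Its mixture is within $2\beta$ of $\mathbb P_0$, and $\|\vartheta\|^2\ge a\tau^2$. Apply (A8).

**Conclusion.** If $s\le q/2$, then $\delta_s=0$. If $s<2q$ and $s\ell\le n$, then
$$\frac{s\psi}{nq}\le\frac{s\sqrt\ell}{n\sqrt q}+\frac{s\ell}{nq}\le\sqrt{2/n}+2\ell/n\lesssim\varepsilon+a_t.\tag{A13}$$
Under Condition 3, the term $\delta_s$ is therefore either covered by Part 4 or dominated by the other terms. Since $a_s\varepsilon\le\varepsilon^2+a_s\min(a_s,\varepsilon)$, Parts 1–4 give $\Delta^*\gtrsim\Delta(t,s)$. ∎

Corollary 1 follows by substitution in (6). In part (a), use (A13) when $s\le q/2$, and note that $s\le p^\nu$ implies $s\psi/q\lesssim\sqrt{p/q}$.

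For Remark 1, generate the first task as in Part 4 with $\tau^2=a\le a_s/4$, and let the other tasks be pure noise of variance one. The mixture is close to $\mathbb P_0$, and $\|\vartheta\|\ge a$.

### A.4 Proof of Theorem 3

**Upper bound.** Take $\hat S=S$ and $s=\lceil R\sqrt{n/\psi}\rceil$. Since $\ell\le\sqrt n$,
$$\bar\delta\le\frac{s\psi}{nq}\le\bar\delta+\sqrt{2/n}.$$
In Algorithm 1, set $\hat\mu=u_2$ and replace the radius by
$$\hat\rho=A\big(\hat\Gamma_{11}/n+\min\{\hat vR^2\ell/n,\ \hat\kappa\}\big)^{1/2}.$$

Let $J_0$ index the $s$ rows of $D$ with largest norm, or all rows if there are fewer. On $\mathcal W(R)$, we have $\|D_{[J_0^c]}\|^2\le\sigma^2R^2/s\le\sigma^2q\bar\delta$. Also,
$$q\mu=\langle D,G\rangle\le\|D\|\,\|G_{[J_0]}\|+\|D_{[J_0^c]}\|\,\|G\|\le\sqrt{Lq\mu}\,\big(\|G_{[J_0]}\|+\|D_{[J_0^c]}\|\big).$$
By (A3) and (A5), $\mu\lesssim u_2$. Then (A7) gives $M_{11}\lesssim\hat\kappa$. Hölder's inequality gives $|z^\top WD_K|^2\lesssim\hat vR^2\ell/n$. Coverage follows from (A2).

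On $\mathcal W_0(R)$, we have $\operatorname{tr}M\lesssim\sigma^2/\sqrt n$. Hence (A3), (A4) and (A6) give $\hat v+\hat\Gamma_{11}\lesssim\sigma^2$ and $\hat\kappa\lesssim\sigma^2(n^{-1/2}+\bar\delta)$. This is the required bound on the length.

**Lower bound.** Choose both groups of covariates outside $S\cup\{1\}$. Take $k=\lfloor n/\ell\rfloor$ and $a=c_1k\ell/n\asymp1$. The nuisance rows in (A11) then have total norm at most $2\tau\sqrt{n/\ell}$.

Part 1 of Section A.3 gives $\Delta^*\gtrsim n^{-1/2}$. The construction of Part 2, with $\tau^2=c\min\{R^2\ell/n,n^{-1/2}\}$, stays in $\mathcal W(R)$ and gives
$$\Delta^*\gtrsim\min\{R\sqrt{\ell/n},n^{-1/4}\}.$$

Suppose first that $R\sqrt{n/\psi}\ge q$. Use the construction of Part 4 with
$$\tau^2=c\min\{R^2\ell/n,\bar\delta\},\qquad r=\lceil R\sqrt{n/\psi}/q\rceil .$$
Lemma A.2 applies because $\tau^2\le c$. If $q\ge2$, then $N=rd\le2n/\ell\le p^\nu$ and $r\psi/n\ge\bar\delta$, so Lemma A.4 applies as well.

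The rows in the second group have total norm $d\tau\sqrt r\le\sqrt{2c}\,R$, and those in the first have total norm at most $2\sqrt c\,R$. Since $\sigma\ge1/2$, the prior lies in $\mathcal W(R)$ for small $c$. Thus $\Delta^*\gtrsim\min\{R\sqrt{\ell/n},\bar\delta^{1/2}\}$.

Suppose instead that $R\sqrt{n/\psi}<q$. Then $\bar\delta\le\psi/n$, and $R\le\sqrt{n/\ell}$ gives $\bar\delta\le\sqrt{\psi/\ell}/q$.

- If $q\le\sqrt n$, then $\psi\le\sqrt{2n}$, and the first bound gives $\bar\delta\le\sqrt{2/n}$.
- If $q>\sqrt n\ge\ell$, then $\psi\le\sqrt{2q\ell}$, and the product of the two bounds gives $\bar\delta^2\le2(\ell/q)^{1/4}/n\le2/n$.

In both cases $\bar\delta^{1/2}\lesssim n^{-1/4}$, so the bounds from Parts 1 and 2 suffice. ∎
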